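# Minimax Localization from Noisy and Corrupted Local Distances via Lipschitz Extension and Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering points from the distances between near neighbors underlies both sensor localization and isometric manifold learning. This paper studies $n$ points in $\mathbb R^d$ whose squared distances are measured up to range $r$, with errors of size $\Delta$. For this model, Javanmard and Montanari bounded the error of semidefinite programming by $O((nr^d)^5\Delta/r^4)$ and showed that their program can incur error $\Delta/r^4$. We propose Repair, Lipschitz extension and Chaining (RELIC), a polynomial-time procedure that locates every point to within $O(\Delta/r^2)$ once $nr^d\gtrsim\log n$. The guarantee holds on any John domain, which may be unknown and nonconvex. It also holds when an adversary alters, deletes and inserts a fraction $\varepsilon<1/4$ of the measurements at every point. Matching lower bounds show that the minimax error has order $\min\{\Delta/r^2,1\}$ for $0<\varepsilon<1/4$ and order one for $\varepsilon>1/4$. As a consequence, isometric manifolds can be unfolded with error $O((\log n/n)^{2/d})$ without convexity and in the presence of short circuits.

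## 1 Introduction

Many learning problems ask for global coordinates when only local geometry is observed. A sensor measures its range to nearby sensors, and Isomap [18] trusts ambient distances only between nearby data points. In both cases the measurements lie on a geometric graph. A typical pair of points is about $1/r$ edges apart, so local errors have many opportunities to accumulate. This separates the problem from reconstruction with uniformly sampled pairs [6].

The benchmark analysis is due to Javanmard and Montanari [13]. They draw $t_1,\dots,t_n$ uniformly from the unit cube, take $nr^d\gtrsim\log n$, and observe
$$
D_{ij}=\|t_i-t_j\|^2+z_{ij},\qquad |z_{ij}|\le\Delta,\qquad\text{whenever }\|t_i-t_j\|\le r. \tag{1}
$$
Their semidefinite program recovers the centered Gram matrix with average entrywise error $O((nr^d)^5\Delta/r^4)$. They also construct noise under which it has error $\Omega(\min\{\Delta/r^4,1\})$. This leaves three questions.

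The first is how much noise amplification an efficient estimator must suffer. The lower bound of [13] bends the configuration into an extra dimension, so it limits their relaxation but not other estimators. Shortest-path methods [3, 16] carry a discretization error that persists at $\Delta=0$. The manifold reconstruction of [10] is likewise limited by the spacing of the sample. Methods that synchronize local patches [8] are exact without noise, but we know of no rate-optimal guarantee for them.

The second question concerns the shape of the domain. Shortest paths estimate Euclidean distances only on convex domains. Hessian eigenmaps [9] remove this restriction at the population level, while the minimax theory of Arias-Castro and Chau [2] assumes convexity.

The third question concerns gross errors. A few spurious edges can ruin Isomap [4], and model (1) does not allow them. Outliers have been treated when distances to a set of anchors are available [15]. Per-vertex adversarial budgets have been analyzed for directions on Erdős–Rényi graphs [11]. Both settings rely on long-range measurements.

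We answer the three questions with one procedure. Its guarantee compares with [13] as follows.

| | Domain | Corrupted fraction | Loss | Error |
|---|---|---|---|---|
| SDP [13] | cube | $0$ | average | $O((nr^d)^5\Delta/r^4)$ |
| RELIC | unknown John domain | any $\varepsilon<1/4$ | maximum | $O(\Delta/r^2)$ |
| Any estimator | cube | any $\varepsilon>0$ | maximum | $\Omega(\min\{\Delta/r^2,1\})$ |
| Any estimator | cube | any $\varepsilon>1/4$ | maximum | $\Omega(1)$ |

At the connectivity radius, the improvement over [13] is a factor $n^{2/d}$ up to logarithms.

Conceptually, RELIC works at three scales. It first repairs very short distances by solving random subproblems of constant size. It then extends them across large balls by optimizing over nearly affine Lipschitz functions. Finally, it joins these balls along chains that shrink toward the boundary.

Several ingredients have antecedents. Our screening test is related to the neighborhood-overlap filter of [17] and to the vote over thresholded pairwise differences in [12]. The role of quadrics in bipartite rigidity goes back to Bolker and Roth [7]. Locally affine test functions appear in [9]. The chaining step is an algorithmic counterpart of John's theorem [14] that maps of small strain are close to isometries.

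### 1.1 Notation

Write $B(x,R)$ for the open Euclidean ball, and put
$$
m=nr^d,\qquad \sigma=\Delta/r^2 .
$$
A simplex $(x_0,\dots,x_d)$ is *$s$-thick* if the matrix with rows $x_q-x_0$ has smallest singular value at least $s$. For a polynomial $p$, $\|p\|$ is the Euclidean norm of its coefficients. Isometries of $\mathbb R^d$ include reflections. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on the parameters $d,\kappa,\varepsilon$ introduced below.

## 2 Problem setup

Fix $d\ge2$ and $\kappa\in(0,1)$, and let $0<r\le1$. The unknown points $t_1,\dots,t_n$ lie in an unknown open set $\Omega\subset\mathbb R^d$.

**Assumption 1 (John domain).** There is a point $x_0$ with $B(x_0,\kappa)\subset\Omega$. Every $x\in\Omega$ is joined to $x_0$ by a unit-speed curve $\gamma:[0,L]\to\Omega$ with $\gamma(0)=x$, $L\le1/\kappa$ and $\operatorname{dist}(\gamma(u),\Omega^c)\ge\kappa u$.

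Every bounded connected Lipschitz domain satisfies this condition for some $\kappa$. Corners and holes are allowed.

**Assumption 2 (Sampling at resolution $h$).** Every ball of radius $hr$ contains at most $\kappa^{-1}n(hr)^d$ of the points. Every such ball inside $\Omega$ contains at least $\kappa n(hr)^d$ of them.

Here $h$ is a small constant. Random samples satisfy Assumption 2 when $m\ge C\log n$, as shown in the proof of Corollary 1.

We observe a simple graph on $\{1,\dots,n\}$ with a number $D_{ij}$ on each edge. Let $\mathcal O_i$ be the set of observed neighbors of $i$. Define the true neighbors and the clean neighbors by
$$
\mathcal N_i=\{j\ne i:\|t_i-t_j\|\le r\},\qquad
\mathcal G_i=\bigl\{j\in\mathcal N_i\cap\mathcal O_i:\ \bigl|D_{ij}-\|t_i-t_j\|^2\bigr|\le\Delta\bigr\}.
$$

**Assumption 3 (Corruption level $\varepsilon$).** For every $i$,
$$
|\mathcal G_i|\ge(1-\varepsilon)\max\{|\mathcal N_i|,|\mathcal O_i|\}.
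$$

The data may otherwise be chosen with full knowledge of the points. In particular, spurious edges may join points that are far apart. The case $\varepsilon=0$ is model (1).

We measure accuracy by
$$
\operatorname{err}(\widehat t,t)=\min_{g\text{ isometry}}\ \max_i\|\widehat t_i-g(t_i)\| .
$$
Since $\Omega$ is bounded, a bound $\operatorname{err}\le e\le 1$ gives error $O(e)$ in every entry of the centered Gram matrix. It therefore also controls the loss used in [13].

## 3 Methodology

### 3.1 The RELIC procedure

The procedure receives the data and $d,\kappa,\varepsilon,r$, together with a noise bound $\Delta>0$. It uses constants $\tau,M,M',C_0,\sigma_0$, which are fixed in the proofs. If $\sigma>\sigma_0$, it returns the zero configuration.

We use a landmark form of classical scaling. Suppose we have an index set $P$, a base point $k\in P$, and approximate squared distances $S_{pq}$ with $S_{pp}=0$. Put $J_{pq}=(S_{kp}+S_{kq}-S_{pq})/2$. Choose $p_1,\dots,p_d\in P$ to maximize the least eigenvalue of $\Gamma=(J_{p_bp_{b'}})_{b,b'\le d}$. The *chart* of $P$ based at $k$ is the map
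$$
p\longmapsto\Gamma^{-1/2}(J_{p_1p},\dots,J_{p_dp})^\top . \tag{2}
$$

**Step 1: screening.** Call $i$ and $j$ *twins* if
$$
\#\{l\in\mathcal O_i\cap\mathcal O_j:\ |D_{il}-D_{jl}|\le4\tau r^2\}\ \ge\ \tfrac12\max\{|\mathcal O_i|,|\mathcal O_j|\}.
$$
Let $\mathcal Q_i$ be the set of twins of $i$, which includes $i$.

**Step 2: repair.** For each pair of twins $i<j$, run the following trial.

1. Take as *rows* the indices $i$, $j$ and $M$ independent uniform draws from $\mathcal Q_i$.
2. Take as *columns* $M'$ independent uniform draws from $\mathcal Z=\bigcup_{\text{rows }u}\mathcal O_u$.
3. Give each row and column its own variable in $\mathbb R^d$, even when indices repeat. Seek a placement $y$ such that, for every row $u$, at least three quarters of the columns $v$ lying in $\mathcal O_u$ satisfy
$$
\bigl|\|y_u-y_v\|^2-D_{uv}\bigr|\le\Delta . \tag{3}
$$
4. Return $\|y_i-y_j\|^2$, or $0$ if there is no such placement.

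Let $\widetilde D_{ij}=\widetilde D_{ji}$ be the median of $O(\log n)$ independent trials, and set $\widetilde D_{ii}=0$.

**Step 3: Lipschitz extension.** Put $a=\tau r/100$ and $\lambda=C_0\sigma a$. Let $\varphi_k$ be the chart, based at $k$ and computed from $\widetilde D$, of
$$
V_k=\{l\in\mathcal Q_k:\widetilde D_{kl}\le(45a)^2\}.
$$
Define $\widehat d_{ij}$ as the maximum of $f_j-f_i$ over $f_k\in\mathbb R$ and $\xi_k\in\mathbb R^d$ subject to
$$
\|\xi_k\|\le1,\qquad |f_l-f_k-\langle\xi_k,\varphi_k(l)\rangle|\le\lambda\qquad\text{for all }k\text{ and }l\in V_k. \tag{4}
$$

**Step 4: chaining.** Fix a finite $(a/8)$-net of $B(0,2a)$ contained in that ball. Call $k$ a *border* vertex if some net point is farther than $a/2$ from $\varphi_k(V_k)$. Set
$$
b_k=\min_{l\text{ border}}\widehat d_{kl},\qquad R_k=\max\{b_k/4,\,16a\},\qquad P_k=\{l:\widehat d_{kl}\le R_k\}.
$$
Let $\psi_k$ be the chart of $P_k$ based at $k$, computed from $\widehat d^{\,2}$.

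Link $k$ and $l$ if $\widehat d_{kl}\le\min\{R_k,R_l\}/4$. For linked $k,l$, choose the simplex in $P_k\cap P_l$ that is thickest in the coordinates $\psi_k$. Let $H_{kl}$ be the least-squares isometry taking its $\psi_l$-coordinates to its $\psi_k$-coordinates.

Choose a root $k_*$ maximizing $R_k$. For each $i$, find a path of links $k_*=k_0,k_1,\dots,k_N=i$ minimizing
$$
\sum_{q=0}^N\bigl(R_{k_q}+\widehat d_{k_qi}\bigr). \tag{5}
$$
Output $\widehat t_i=H_{k_0k_1}\circ\cdots\circ H_{k_{N-1}k_N}(\psi_i(i))$.

### 3.2 Interpretation

Aligning two local charts can introduce a rotation error of order $\sigma$. Composing $1/r$ such alignments could therefore cost $\sigma/r$. Program (4) avoids this loss because it limits only the length of each gradient, and that length does not depend on the orientation of a chart. The gradients also define $f$ between sample points, which removes the discretization error of shortest paths.

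The resulting distances need not be accurate across a hole. Step 4 therefore builds each chart on a ball that is either very small or filled by the sample. The radii of these balls grow geometrically away from the boundary, so the alignment errors are summable.

## 4 Computation

For fixed $d,\kappa,\varepsilon$, RELIC uses $\operatorname{poly}(n,\log(1/\sigma))$ arithmetic operations. We count a $d\times d$ spectral decomposition as one operation.

A trial in Step 2 involves a constant number of quadratic inequalities in a constant number of variables. Feasibility can be decided in $O(1)$ operations [5]. Bisection on $[0,2r^2]$ then gives the returned value to accuracy $\Delta$, which is all that the analysis needs.

Program (4) is a second-order cone program. It suffices to compute upper approximations of its values within $\lambda$ and take their shortest-path closure. The result is a pseudometric between $\widehat d$ and $\widehat d+\lambda$. It satisfies Lemma 3 below, which contains every property of $\widehat d$ that we use.

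Each choice of landmarks or of a simplex takes $O(n^{d+1})$ operations. Finally, (5) is a shortest-path problem with positive vertex costs.

## 5 Recovery analysis

Throughout this section, $\varepsilon=1/4-\eta$ with $0<\eta\le 1/4$. Except in Lemma 1 and Corollary 1, Assumptions 1–3 hold with $h\le h_0$. In Lemmas 2–3 and Theorem 1, we also take $0<\sigma\le\sigma_0$. The positive constants $h_0,\sigma_0$ depend only on $d,\kappa,\varepsilon$.

### 5.1 Identifiability

We first show that a strict majority of correct distances in each row determines the rows of a bipartite configuration.

**Definition 1.** A finite multiset in $B(0,2)$ is *$(\beta,w)$-spread* if, for every nonzero polynomial $p$ of degree at most two, less than a $\beta$ fraction of its points satisfy $|p(x)|\le w\|p\|$.

**Lemma 1.** Let $0<\nu\le1/4$ and $\beta=\nu4^{-(d+1)}$. Suppose the true positions of the rows, and those of the columns, are each $(\beta,w)$-spread. Given a placement $y$, call a row $u$ and a column $v$ *matched* if
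$$
\bigl|\|y_u-y_v\|^2-\|t_u-t_v\|^2\bigr|\le\delta .
$$
Suppose every row is matched with at least a fraction $1/2+\nu$ of the columns, and $\delta\le\delta_0(d,\nu,w)$. Then there is an isometry $g$ with $\|y_u-g(t_u)\|\le C(d,\nu,w)\,\delta$ for every row $u$.

### 5.2 Local recovery

Lemma 1 requires rows that see almost the same columns. Screening supplies such rows.

**Lemma 2.** Let $\rho$ be the constant of Lemma S3. For a suitable constant $\tau\in(0,\rho)$ and every $i$,
$$
\{j:\|t_j-t_i\|\le\tau r\}\subset\mathcal Q_i\subset\{j:\|t_j-t_i\|\le\rho r\}.
$$

**Theorem 1 (Repair).** With probability at least $1-1/n$ over the trials, every pair of twins satisfies
$$
\bigl|\widetilde D_{ij}-\|t_i-t_j\|^2\bigr|\le C\Delta .
$$

The conclusion holds even if the adversary has corrupted every edge between twins.

### 5.3 Stable recovery

Let $\mathcal U=\{x:\min_i\|x-t_i\|\le a\}$.

**Lemma 3.** On the event of Theorem 1, $\widehat d$ is a pseudometric and $\widehat d_{ij}\ge\|t_i-t_j\|$. Moreover,
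$$
\widehat d_{ij}\le L+C\sigma(L+a) \tag{6}
$$
in either of the following cases:

1. $L=\|t_i-t_j\|\le40a$;
2. $t_i$ and $t_j$ are joined by a curve of length $L$ in $\mathcal U$.

**Theorem 2 (Stable recovery).** For every $\Delta>0$, with probability at least $1-1/n$, RELIC satisfies
$$
\operatorname{err}(\widehat t,t)\le C\min\{\Delta/r^2,\,1\}.
$$

**Corollary 1 (Random samples).** Let the points be independent, with a density bounded above and below by positive constants on a John domain. Fix $\varepsilon<1/4$. If $nr^d\ge C\log n$, the conclusion of Theorem 2 holds with probability at least $1-2/n$ against any adversary obeying Assumption 3. The constants also depend on the density bounds.

The error bound contains no logarithmic factor and no discretization term. When the clean measurements are exact, any $\Delta>0$ may be supplied, so $b$ bits of accuracy cost $\operatorname{poly}(n,b)$ operations. The radius condition has the right order, since isolated vertices appear when $nr^d\le c\log n$.

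## 6 Error analysis

We now show that neither the rate nor the corruption threshold can be improved.

**Theorem 3 (Lower bounds).** Let the points be independent and uniform on $(-1/2,1/2)^d$, and fix $\varepsilon\in[0,1)$. Suppose $nr^d\ge C\log n$ and $r\le c$. In each case below, for every estimator there is an adversary obeying Assumption 3 such that the stated bound holds with probability at least $1/2-o(1)$.

(i) If $\varepsilon>0$, then $\operatorname{err}(\widehat t,t)\ge c\min\{\Delta/r^2,1\}$.

(ii) If $\varepsilon=0$ and $n^2r^d\sigma\to0$, then $\operatorname{err}(\widehat t,t)\ge c\,\Delta/r^2$.

(iii) If $\varepsilon>1/4$, then $\operatorname{err}(\widehat t,t)\ge1/20$, even when $\Delta=0$.

Corollary 1 and parts (i) and (iii) determine the minimax order for every fixed $\varepsilon\in(0,1)$ other than $1/4$. Part (ii) shows that $r^{-2}$ is also the best possible coefficient of $\Delta$ in model (1).

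We next consider manifold learning. Let $\Phi$ be a $C^2$ map from the $r$-neighborhood of $\Omega$ into a Euclidean space. Assume that $\nabla\Phi^\top\nabla\Phi=I_d$, and that the second derivative of $\Phi$ along every unit direction has norm at most $K$, where $K>0$. We observe $z_i=\Phi(t_i)$ and join $i,j$ when $\|z_i-z_j\|\le r$. Call such an edge a *short circuit* if $\|t_i-t_j\|>r$.

**Theorem 4 (Isometric manifold learning).** Suppose Assumptions 1–2 hold with $h\le h_0$. Suppose also that short circuits form at most a fraction $\varepsilon<1/4$ of the edges at each vertex. Apply RELIC with $D_{ij}=\|z_i-z_j\|^2$ and $\Delta=K^2r^4/12$. Then, with probability at least $1-1/n$,
$$
\operatorname{err}(\widehat t,t)\le CK^2r^2 .
$$
For fixed $h$, sufficiently small $\kappa$ and $Kr\le1$, no estimator improves this order over all such instances.

**Remark 1.** Take a fixed $\Phi$ as above that is injective on a compact neighborhood of $\overline\Omega$. Sample as in Corollary 1, with $r=(C\log n/n)^{1/d}$. The short-circuit condition then holds automatically for large $n$, and the error is $O((\log n/n)^{2/d})$. This extends the squared-spacing rate of [2] from convex domains to John domains.

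## 7 Summary

Local distances determine a configuration to within $O(\Delta/r^2)$ in polynomial time. This rate survives nonconvexity and any per-vertex corruption fraction below $1/4$, and both the rate and the threshold are optimal.

Some limitations remain. The boundary case $\varepsilon=1/4$ is not covered. At $\varepsilon=0$ the exact edge set carries additional information, and our lower bound applies only to small noise. The procedure needs a bound on $\Delta$, and its constants are large, especially in Step 2. A practical version with the same guarantee would be valuable.

# Supplementary Material

## S1 Supporting results

The constants are chosen in the order $\rho,\tau,w,M,M',C_0$. The upper bounds $h_0$ and $\sigma_0$ are chosen last and are decreased finitely many times. No other constant depends on them.

**Lemma S1.** Under Assumptions 1–2, the following hold with constants depending only on $d,\kappa$.

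(a) Any set $A$ contains at most $Cn\operatorname{vol}(A+B(0,hr))$ sample points.

(b) If $x\in\Omega$ and $Chr\le R\le1/\kappa$, then $B(x,R)$ contains at least $cnR^d$ sample points. These include a $cR$-thick simplex.

*Proof.* Let $n(z)$ count the sample points in $B(z,hr)$. Each sample point of $A$ contributes $\operatorname{vol}B(0,hr)$ to the integral of $n(z)$ over $A+B(0,hr)$. The upper bound on $n(z)$ gives (a).

For (b), put $s=\kappa^2R/2$. The set $\Omega\cap B(x,R)$ contains a ball $B(z_0,s)$. Indeed, take $z_0=\gamma(R/2)$ if the John curve from $x$ has length at least $R/2$, and $z_0=x_0$ otherwise. Integrating the lower bound on $n(z)$ over $B(z_0,s/2)$ gives the count. For the simplex, take sample points within $hr$ of $z_0$ and of $z_0+(s/2)e_q$, $1\le q\le d$. ∎

**Lemma S2.** Suppose the points indexed by $P$ lie within $R$ of $t_k$ and include a $c_1R$-thick simplex. Suppose also that $\bigl|S_{pq}-\|t_p-t_q\|^2\bigr|\le\delta R^2$ on $P$, with $\delta\le\delta_0(d,c_1)$. Then there is an orthogonal matrix $\Theta$ such that chart (2) is within $C(d,c_1)\delta R$ of $\Theta(t_p-t_k)$ at every $p\in P$.

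*Proof.* Normalize so that $R=1$ and $t_k=0$. Then $J_{pq}=\langle t_p,t_q\rangle+O(\delta)$. The determinant of the thick simplex is a signed sum of $d+1$ determinants, each formed from $d$ of its vertices. Hence some $d$ of the points have a Gram matrix with least eigenvalue at least $c$.

Let $T$ have the selected landmarks as its rows. By their choice, $\Gamma=TT^\top+O(\delta)$ has least eigenvalue at least $c/2$. The inverse square root is Lipschitz on such matrices. The chart therefore equals $(TT^\top)^{-1/2}Tt_p+O(\delta)$, and $(TT^\top)^{-1/2}T$ is orthogonal. ∎

**Lemma S3.** There is a constant $\rho\in(0,1)$ with the following property. Put $\mathcal A_i=\{l:\|t_l-t_i\|\le(1+\rho)r\}$. Then $|\mathcal A_i|\ge cm$, and every $u$ with $\|t_u-t_i\|\le\rho r$ satisfies
$$
\mathcal G_u\subset\mathcal A_i,\qquad |\mathcal G_u|\ge(3/4+\eta/2)|\mathcal A_i| .
$$

*Proof.* Lemma S1(b) gives $|\mathcal A_i|\ge cm$, and the triangle inequality gives $\mathcal N_u\subset\mathcal A_i$. Each element of $\mathcal A_i\setminus\mathcal N_u$ is either $u$ or lies in the shell $(1-\rho)r\le\|x-t_i\|\le(1+\rho)r$. By Lemma S1(a), there are at most $C(\rho+h)m$ such elements. For small $\rho$ and $h$, this gives $|\mathcal N_u|\ge(1-\eta/2)|\mathcal A_i|$. Assumption 3 completes the proof, since $(3/4+\eta)(1-\eta/2)\ge3/4+\eta/2$. ∎

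## S2 Proofs for local recovery (Sections 5.1–5.2)

### S2.1 Proof of Lemma 1

Constants in this proof depend on $d,\nu,w$. Definition 1 implies that, for every polynomial $p$ of degree at most two,
$$
|p|\le s\text{ on at least a }\beta\text{ fraction of the rows, or of the columns}\quad\Longrightarrow\quad\|p\|\le s/w. \tag{S1}
$$

*Choice of anchors.* Let $S_0$ be the set of all rows. For $q=0,\dots,d$, we choose a column $v_q$ and let $S_{q+1}$ consist of the rows of $S_q$ matched with it.

At least half of the pairs formed by a row of $S_q$ and a column are matched. Hence at least a quarter of the columns are each matched with at least a quarter of $S_q$. Choose $v_q$ among them. For $q\ge1$, spreadness lets us choose it at distance more than $w$ from a hyperplane through $t_{v_0},\dots,t_{v_{q-1}}$.

The set $S=S_{d+1}$ contains at least a fraction $4^{-(d+1)}$ of the rows. The matrix $T$ with rows $t_{v_q}-t_{v_0}$ has bounded entries and $|\det T|\ge w^d$. Thus $\|T^{-1}\|=O(1)$.

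*An isometry on $S$.* Translate $y$ so that $y_{v_0}=0$. All $y_u$ with $u\in S$, and all $y_{v_q}$, are then bounded. For $u\in S$, subtract the matching relation for $v_0$ from that for $v_q$. The terms $\|y_u\|^2$ and $\|t_u\|^2$ cancel, leaving
$$
\langle t_{v_q}-t_{v_0},t_u\rangle=\langle y_{v_q},y_u\rangle+\tfrac12\bigl(\|t_{v_q}\|^2-\|t_{v_0}\|^2-\|y_{v_q}\|^2\bigr)+O(\delta).
$$
Consequently $t_u=Fy_u+b+O(\delta)$ on $S$, where $F$ and $b$ are bounded and do not depend on $u$.

For any unit vector $e$, we have $\langle e,t_u-b\rangle=O(\|F^\top e\|+\delta)$ on $S$. The polynomial $\langle e,x-b\rangle$ has norm at least one, so (S1) gives $\|F^\top e\|+\delta\ge c$. For small $\delta$, it follows that $\|F^{-1}\|=O(1)$ and
$$
y_u=F^{-1}(t_u-b)+O(\delta),\qquad u\in S.
$$

By the matching relation for $v_0$, the polynomial $\|F^{-1}(x-b)\|^2-\|x-t_{v_0}\|^2$ is $O(\delta)$ on $S$. Applying (S1) and reading off its quadratic part gives $F^{-\top}F^{-1}=I+O(\delta)$. Thus $F^{-1}$ is within $O(\delta)$ of an orthogonal matrix. After applying an isometry to $y$, we may assume that $y_u=t_u+O(\delta)$ on $S$.

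*Propagation.* Call a row or column $z$ *placed* if $y_z=t_z+O(\delta)$. Suppose $z$ is matched with placed elements that form at least a $\beta$ fraction of the opposite side. Then $y_z$ is bounded, and the polynomial $\|y_z-x\|^2-\|t_z-x\|^2$ is $O(\delta)$ at their true positions. Its linear part is $-2\langle y_z-t_z,x\rangle$, so (S1) shows that $z$ is placed.

We use this observation twice. At least a fraction $1/2+\nu$ of the pairs formed by a row of $S$ and a column are matched. Hence at least half of the columns are each matched with at least $\nu|S|$ rows of $S$. These columns are placed. Every row is matched with placed columns forming at least a fraction $\nu\ge\beta$ of all columns, so every row is placed. ∎

### S2.2 Proof of Lemma 2

Take $\sigma\le\tau<\rho$, and suppose first that $\|t_i-t_j\|\le\tau r$. Every $l\in\mathcal G_i\cap\mathcal G_j$ has $|D_{il}-D_{jl}|\le2\tau r^2+2\Delta\le4\tau r^2$. Lemma S3 gives $|\mathcal A_i|\le|\mathcal G_i|/3+|\mathcal G_j|$. Therefore
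$$
|\mathcal G_i\cap\mathcal G_j|\ge|\mathcal G_i|+|\mathcal G_j|-|\mathcal A_i|\ge\tfrac23|\mathcal G_i|\ge\tfrac12|\mathcal O_i| .
$$
The same holds with $i$ and $j$ exchanged, so they are twins.

Conversely, suppose $i,j$ are twins and $\|t_i-t_j\|>\rho r$. Among the indices counted in Step 1, the number lying in $\mathcal G_i\cap\mathcal G_j$ is at least
$$
(1/2-2\varepsilon)\max\{|\mathcal O_i|,|\mathcal O_j|\}\ge c\eta m .
$$
Each corresponding point $x$ is within $r$ of $t_i$ and satisfies $\bigl|\|x-t_i\|^2-\|x-t_j\|^2\bigr|\le6\tau r^2$. This inequality defines a slab of width at most $6\tau r/\rho$. By Lemma S1(a), there are at most $C(\tau/\rho+h)m$ such points. For small $\tau$ and $h$, this is a contradiction. ∎

### S2.3 Proof of Theorem 1

Fix twins $i,j$, and rescale so that $r=1$ and $t_i=0$. Put $\nu=\eta/6$ and $\beta=\nu4^{-(d+1)}$. We show that one trial is accurate with probability at least $0.9$.

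*Population counts.* Given the rows, put $\mathcal A=\mathcal A_i\cap\mathcal Z$. By Lemma 2, Lemma S3 and Assumption 3, every row $u$ satisfies
$$
\mathcal G_u\subset\mathcal A,\qquad |\mathcal G_u|\ge(3/4+\eta/2)|\mathcal A|,\qquad |\mathcal G_u|\ge(3/4+\eta)|\mathcal O_u| . \tag{S2}
$$
Each of $\mathcal A,\mathcal G_u,\mathcal O_u$ has size at least $\frac34|\mathcal A_i|$, whereas $|\mathcal Z|\le\frac43(M+2)|\mathcal A_i|$. Each therefore occupies at least a fraction $1/(2M+4)$ of $\mathcal Z$.

*Spreadness.* As $w\to0$, the volume of $\{x\in B(0,3):|p(x)|\le w\}$ tends to zero uniformly over polynomials of degree at most two with $\|p\|=1$. This follows from compactness, because the zero set of a nonzero polynomial is null.

For $h\le w<1$, the $h$-neighborhood of $\{x\in B(0,2):|p(x)|\le w\}$ lies in $\{x\in B(0,3):|p(x)|\le Cw\}$. Both $\mathcal Q_i$ and $\mathcal A$ have at least $c\tau^dm$ elements. Lemma S1(a) thus gives a constant $w$ for which both are $(\beta/2,w)$-spread.

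The sets $\{|p|\le w\|p\|\}$ form a class whose VC dimension is bounded in terms of $d$. By uniform convergence [19], there is a constant $M\ge8/\beta$ with the following property. Any fixed number of at least $M$ independent draws from a $(\beta/2,w)$-spread population is $(3\beta/4,w)$-spread with probability at least $0.99$. With that probability, the rows, including $i$ and $j$, are $(\beta,w)$-spread.

*Sample counts.* For $X\subset\mathcal Z$, let $\#X$ count the sampled columns in $X$. Choose the constant $M'$ so that, with probability at least $0.99$, we have $\#\mathcal A\ge M$ and each of $\#\mathcal A,\#\mathcal G_u,\#\mathcal O_u$ is within a factor $1\pm\eta/10$ of its mean. Then (S2) gives
$$
\#\mathcal G_u\ge\tfrac34\#\mathcal O_u,\qquad \#\mathcal G_u\ge(3/4+\eta/4)\,\#\mathcal A . \tag{S3}
$$
Conditionally on their number, the columns in $\mathcal A$ are independent and uniform on $\mathcal A$. They are therefore $(\beta,w)$-spread, except with a further probability of at most $0.01$.

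*Accuracy.* By the first inequality in (S3), the true placement is feasible. Now take any feasible $y$ and any row $u$. The number of columns in $\mathcal G_u$ that satisfy (3) is at least
$$
\#\mathcal G_u-\tfrac14\#\mathcal O_u\ge\tfrac23\#\mathcal G_u\ge(1/2+\nu)\,\#\mathcal A .
$$
These columns are matched with $u$ at tolerance $\delta=2\sigma$. Apply Lemma 1 to the rows and the columns in $\mathcal A$. It gives $\|y_i-y_j\|^2=\|t_i-t_j\|^2+O(\sigma)$, which is an error $O(\Delta)$ in the original units.

By Hoeffding's inequality, the median of $O(\log n)$ trials fails with probability at most $n^{-3}$. A union bound over the pairs completes the proof. ∎

## S3 Proofs for stable recovery (Section 5.3)

We work on the event of Theorem 1.

For small $\sigma$, the set $V_k$ contains every sample point within $40a$ of $t_k$ and none farther than $50a$. Since $100a=\tau r$, all pairs in $V_k$ are twins. Lemmas S1(b) and S2 give a constant $C_0$ and orthogonal matrices $\Theta_k$ with
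$$
\|\varphi_k(l)-\Theta_k(t_l-t_k)\|\le\lambda=C_0\sigma a,\qquad l\in V_k. \tag{S4}
$$
We take $\sigma$ small enough that $\lambda\le a/8$. By Lemma S1(b), we may also assume that every point of $\Omega$ is within $a/8$ of the sample. In particular, $\Omega\subset\mathcal U$.

### S3.1 Proof of Lemma 3

The feasible set of (4) is invariant under negation, so $\widehat d$ is symmetric. The triangle inequality follows from $f_j-f_i=(f_j-f_k)+(f_k-f_i)$. For a unit vector $e$, the choice $f_k=\langle e,t_k\rangle$ and $\xi_k=\Theta_ke$ is feasible by (S4). Hence $\widehat d_{ij}\ge\|t_i-t_j\|$.

Given a feasible $(f,\xi)$, define the affine $1$-Lipschitz functions
$$
F_k(x)=f_k+\langle\xi_k,\Theta_k(x-t_k)\rangle .
$$
By (4) and (S4), $|F_k(t_l)-f_l|\le2\lambda$ whenever $\|t_l-t_k\|\le40a$. This proves case 1.

Suppose $\|t_k-t_{k'}\|\le3a$. Then $|F_k-F_{k'}|\le4\lambda$ at all sample points in $B(t_k,a)$. These include a $ca$-thick simplex, so
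$$
|F_k(x)-F_{k'}(x)|\le C\lambda\qquad\text{whenever }\|x-t_k\|\le2a. \tag{S5}
$$

For case 2, divide the curve into $N\le L/a+1$ arcs of length at most $a$, with endpoints $p_0=t_i,\dots,p_N=t_j$. Choose $k_q$ with $\|t_{k_q}-p_q\|\le a$, taking $k_0=i$ and $k_N=j$. Then
$$
f_j-f_i=\sum_{q<N}\bigl[F_{k_{q+1}}(p_{q+1})-F_{k_q}(p_{q+1})\bigr]+\sum_{q<N}\bigl[F_{k_q}(p_{q+1})-F_{k_q}(p_q)\bigr].
$$
The first sum is at most $CN\lambda$ by (S5), and the second is at most $L$. This proves (6). Any two sample points are joined in $\Omega$ by a curve of length at most $2/\kappa$, so $\widehat d$ is finite. ∎

### S3.2 Supporting results for chaining

For small $\sigma$, inequality (6) implies in both cases that
$$
\widehat d_{ij}\le1.1L+0.1a. \tag{S6}
$$

**Lemma S4.** Border vertices exist, and the following hold.

(a) We have $R_k\le1/\kappa$, $\ |R_k-R_l|\le\widehat d_{kl}/4$, and $b_k\ge\operatorname{dist}(t_k,\Omega^c)-2a$.

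(b) There are isometries $g_k$ with $\|\psi_k(l)-g_k(t_l)\|\le C\sigma R_k$ for all $l\in P_k$.

(c) For linked $k,l$ and every $x\in\mathbb R^d$,
$$
\|H_{kl}(g_l(x))-g_k(x)\|\le C\sigma\bigl(R_k+\|x-t_k\|\bigr).
$$

*Proof.* We first record two facts about border vertices. If $B(t_l,2a)\subset\Omega$, then every net point is within $a/8+\lambda\le a/4$ of $\varphi_l(V_l)$. Hence every border vertex is within $2a$ of $\Omega^c$.

If $l$ is not a border vertex, every point of $B(t_l,2a)$ is within $a/8+a/2+\lambda<a$ of the sample. A point of $\partial\mathcal U$ is at distance exactly $a$ from the sample. Its nearest sample point must therefore be a border vertex. Since $\mathcal U$ is compact and nonempty, border vertices exist.

(a) The first bound follows from (S6) with $L\le2/\kappa$. The second follows from the triangle inequality for $\widehat d$. The third follows from $\widehat d_{kl}\ge\|t_k-t_l\|$ and the first fact above.

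(b) Let $s=\operatorname{dist}(t_k,\mathcal U^c)$, so that $s\ge a$. Choose $x\in\partial\mathcal U$ at distance $s$ from $t_k$, and let $t_l$ be a sample point nearest to $x$. Then $l$ is a border vertex. The polygonal curve through $t_k,x,t_l$ lies in $\mathcal U$, so
$$
b_k\le1.1(s+a)+0.1a\le2.3s .
$$
Thus either $R_k=16a$, or the closed ball of radius $R_k$ about $t_k$ lies in $\mathcal U$. Case 1 or case 2 of Lemma 3, respectively, shows that $\widehat d$ has error $O(\sigma R_k)$ on all pairs of sample points in that closed ball.

The points of $P_k$ lie in this ball. For small $\sigma$, they include every sample point in $B(t_k,R_k/2)$. Lemmas S1(b) and S2 now give (b).

(c) Put $R=\min\{R_k,R_l\}$. By (a), both radii are at most $17R/16$. The intersection $P_k\cap P_l$ contains every sample point in $B(t_k,R/4)$, and hence a $cR$-thick simplex. By (b), the selected simplex is $(c/2)R$-thick in the true coordinates when $\sigma$ is small.

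The isometry $g_k\circ g_l^{-1}$ has residual $O(\sigma R)$ at each of its $d+1$ vertices. The same is therefore true of the least-squares isometry $H_{kl}$. Hence the affine map $H_{kl}\circ g_l-g_k$ is $O(\sigma R)$ at these vertices. Thickness bounds its linear part by $O(\sigma)$, which proves (c). ∎

**Lemma S5.** For every $i$, some path of links from $k_*$ to $i$ has cost (5) at most $C$.

*Proof.* Let $t_z$ be a sample point nearest to $x_0$, and let $\gamma:[0,L]\to\Omega$ be the John curve from $t_i$. Choose $k(u)$ with $\|t_{k(u)}-\gamma(u)\|\le a/8$, starting at $i$ and ending at $z$. By (S6),
$$
\widehat d_{k(u)k(u')}\le1.1|u-u'|+0.4a .
$$
Lemma S4(a) gives
$$
R_{k(u)}\ge\max\{16a,(\kappa u-3a)/4\}\ge\kappa u/8 .
$$
Together, these imply
$$
\widehat d_{k(u)i}\le CR_{k(u)} . \tag{S7}
$$

Set $u_0=0$ and $u_{q+1}=\min\{L,\,u_q+R_{k(u_q)}/8\}$, stopping at $L$. Write $R=R_{k(u_q)}$. The next vertex is at $\widehat d$-distance at most $1.1R/8+0.4R/16\le R/6$. By Lemma S4(a), its radius is at least $23R/24$. Consecutive vertices are therefore linked.

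At every step except possibly the last, $R_{k(u_q)}=8(u_{q+1}-u_q)$. The radii along the path thus sum to at most $8L+2/\kappa$. By (S7), this path between $z$ and $i$ has cost $O(1)$.

Now apply the same construction starting from $k_*$. Lemma S4(a) gives $R_{k_*}\ge R_z\ge\max\{16a,(\kappa-3a)/4\}\ge\kappa/8$. By Lemma S4(a) and (S7), every vertex $k$ on this second path satisfies
$$
\kappa/8\le R_{k_*}\le R_k+\widehat d_{kk_*}/4\le CR_k .
$$
The second path therefore has $O(1)$ vertices, and each contributes $O(1)$ to (5). Joining the two paths at $z$ proves the lemma. ∎

### S3.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* If $\sigma>\sigma_0$, the zero configuration has error at most $1/\kappa$, which suffices. Otherwise, let $k_0,\dots,k_N$ be the path selected for $i$. Every $H_{kl}$ is an isometry, so telescoping gives
$$
\|\widehat t_i-g_{k_*}(t_i)\|\le\|\psi_i(i)-g_i(t_i)\|+\sum_{q<N}\bigl\|H_{k_qk_{q+1}}(g_{k_{q+1}}(t_i))-g_{k_q}(t_i)\bigr\| .
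$$
By Lemma S4 and $\|t_i-t_{k_q}\|\le\widehat d_{k_qi}$, the right side is at most $C\sigma$ times the cost (5). Lemma S5 bounds that cost by a constant. The isometry $g_{k_*}$ is the same for all $i$, so $\operatorname{err}(\widehat t,t)\le C\sigma$. ∎

*Proof of Corollary 1.* Partition $\mathbb R^d$ into cubes of diameter $hr/2$. If $n(hr)^d\ge C\log n$, at most $n$ of them meet $\Omega$. Chernoff's inequality and a union bound give the following with probability at least $1-1/n$. Every cube contains at most $Cn(hr)^d$ points, and every cube inside $\Omega$ contains at least $cn(hr)^d$.

A ball of radius $hr$ contains one cube and meets a number of cubes bounded in terms of $d$. Assumption 2 therefore holds with a constant $\kappa$ independent of $h$. Decrease $\kappa$ if necessary so that Assumption 1 also holds, take $h=h_0$, and apply Theorem 2. ∎

## S4 Proofs for error analysis (Section 6)

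### S4.1 Proof of Theorem 3

In each case we construct a measure-preserving bijection $\Psi$ of the cube and put $t_i'=\Psi(t_i)$. Both $t$ and $t'$ are then uniform samples. We also construct one data set that, with probability $1-o(1)$, satisfies Assumption 3 for both.

This defines two adversaries. The first treats the truth as $t$, and the second treats it as $t'$. Each reports exact data whenever the constructed data would be inadmissible.

If some pairwise distance differs by at least $4e$ between $t$ and $t'$, no output has error below $e$ for both. Suppose such a pair exists with probability $1-o(1)$. Then one of the two adversaries forces error at least $e$ with probability at least $1/2-o(1)$.

**(i)** Let $\chi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/3,\infty)$, and be linear in between. Let $\Psi(x)$ rotate the first two coordinates of $x$ by the angle $\theta\chi(\|x\|)$, where $\theta=c\min\{\sigma,1\}$. This map rotates each sphere about the origin, so it preserves measure. The map $\Psi-\mathrm{id}$ is $C\theta$-Lipschitz, so every distance changes by a factor $1\pm C\theta$.

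Report the pairs that are within distance $r$ in both configurations, with values $\|t_i-t_j\|^2$. For small $c$, every reported edge is clean for both. In either configuration, an omitted true neighbor is at distance between $(1-C\theta)r$ and $r$.

By the proof of Corollary 1, both samples satisfy Assumption 2 with probability $1-o(1)$. Lemma S1 then bounds the omitted fraction at each vertex by $C(\theta+h)$. This is at most $\varepsilon$ for small $c$ and $h$.

With probability $1-o(1)$, there are sample points $x$ and $x'$ within $1/100$ of $e_1/8$ and $2e_2/5$, respectively. The map $\Psi$ rotates $x$ by $\theta$ and fixes $x'$. Their squared distance changes by
$$
-2\theta(x_1x_2'-x_2x_1')+O(\theta^2),\qquad\text{where } x_1x_2'-x_2x_1'\ge0.04 .
$$
Their distance therefore changes by at least a constant multiple of $\theta$.

**(ii)** Use the same construction. The expected number of pairs that are adjacent in exactly one configuration is $O(n^2r^d\theta)=o(1)$. With probability $1-o(1)$, no edge is omitted, so the data are admissible with $\varepsilon=0$.

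**(iii)** Let $\Psi(x)=-x$ for $\|x\|<1/4$, and let $\Psi(x)=x$ otherwise. Flip an independent fair coin for each pair. On heads, report the pair as in the exact data for $t$, giving its squared distance if it is an edge and nothing otherwise. On tails, do the same for $t'$. The two reports agree when both points are on the same side of the sphere $\|x\|=1/4$.

A point farther than $r$ from this sphere has exact data. For any other point $t_i$, condition on its position. Let $v$ be the volume of $B(t_i,r)$, which lies inside the cube. Let $\pi_i$ be the fraction of that ball on the opposite side of the sphere, so that $\pi_i\le1/2+Cr$.

Each other index belongs to $\mathcal N_i$ with probability $v$, and to $\mathcal O_i$ with probability $v$. It belongs to $\mathcal G_i$ with probability at least
$$
v(1-\pi_i/2)\ge v(3/4-Cr).
$$
These events are independent across the other indices. Since $1-\varepsilon<3/4$, Chernoff's inequality and a union bound give Assumption 3 for $t$ when $r\le c$ and $nr^d\ge C\log n$. By symmetry, it also holds for $t'$.

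With probability $1-o(1)$, there are sample points within $1/100$ of $e_1/8$ and of $2e_1/5$. Their distance changes by more than $1/5$, so we may take $e=1/20$. ∎

### S4.2 Proof of Theorem 4 and Remark 1

*Upper bound.* Let $L=\|t_i-t_j\|\le r$. The image under $\Phi$ of the segment from $t_i$ to $t_j$ is a unit-speed curve $\zeta$ with $\|\zeta''\|\le K$. Since $\langle\zeta'(u),\zeta'(v)\rangle\ge1-K^2(u-v)^2/2$,
$$
L^2\ge\|z_i-z_j\|^2=\int_0^L\!\!\int_0^L\langle\zeta'(u),\zeta'(v)\rangle\,du\,dv\ge L^2-\frac{K^2L^4}{12}. \tag{S8}
$$
Thus every true edge is observed and clean. The short-circuit condition gives Assumption 3, and Theorem 2 applies.

*Remark 1.* By injectivity and compactness, $\|z_i-z_j\|\le r$ forces $\|t_i-t_j\|=o(1)$, uniformly as $r\to0$. The segment between the two points then lies in the domain of $\Phi$, and (S8) gives $\|t_i-t_j\|\le(1+o(1))r$. By Lemma S1, short circuits form a fraction at most $Ch+o(1)$ at each vertex. This is below $1/8$ for small $h$ and large $n$.

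*Lower bound.* We corrugate between sample points, in the spirit of [2]. Put $\alpha=hr/(4\sqrt d)$. In the first instance, take $\Omega=(0,1)^d$, the sample $\alpha\mathbb Z^d\cap\Omega$, and
$$
\Phi(x)=(x_1,0,x_2,\dots,x_d).
$$

Let $\zeta$ be the arclength parametrization, starting at the origin, of the graph of
$$
u\longmapsto\frac{K\alpha^2}{4\pi^2}\sin(2\pi u/\alpha).
$$
Its curvature is at most $K$. Each period has length $\alpha(1+\theta)$, where $\theta\asymp K^2\alpha^2$.

In the second instance, stretch the domain and the sample by $1+\theta$ in the first coordinate, and take
$$
\Phi(x)=(\zeta(x_1),x_2,\dots,x_d).
$$
The two instances produce the same points $z_i$. Both satisfy Assumptions 1–2 for a constant $\kappa$ depending only on $d$. The first has no short circuits. In the second, every short circuit has true length at most $(1+\theta)r$, so Lemma S1 bounds their fraction by $O(h)$. This is admissible for $\varepsilon>0$ and small $h_0$.

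For $\varepsilon=0$, decrease $\alpha$ by a factor of at most two so that $(r/\alpha)^2$ has fractional part $1/2$, and multiply the amplitude of the corrugation by a small constant. Squared grid distances are integer multiples of $\alpha^2$, and those below $r^2$ grow by at most $3\theta r^2<\alpha^2/2$. Hence no short circuit arises.

Two grid points near opposite faces, on a line parallel to $e_1$, have distances that differ by at least $\theta/2$ between the instances. Every output therefore has error at least $\theta/8\asymp K^2h^2r^2$ for one of them. ∎
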